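# ARBITRARILY SLOW CONVERGENCE AND ARBITRARY LIMIT SETS OF OPTIMAL ENDPOINTS IN A FAMILY OF POLYNOMIAL BOLZA PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that, for a class of Bolza problems with linear equations and the turnpike property, the endpoints of solutions on large intervals approach the set of minimizers of a limit function. We show that nothing can be added about the speed or the manner of this approach, even for polynomial data with an exponential turnpike. Fix $d$ and a controllable system whose control matrix has sufficiently large rank, depending on $d$. We construct one positive definite quartic integrand, convex in the control, and one polynomial endpoint cost, and we perturb the cost only by a linear function of the initial state. By the choice of this function, the set of minimizers can be made a copy of any nonempty compact subset of $[0,1]^d$, and the limit set of the optimal endpoints can be made any nonempty compact subset of that copy. For other choices the minimizer is unique, and the convergence to it is slower than any prescribed rate at all large horizons. For positive definite quadratic integrands and polynomial endpoint costs the approach is exponential, so degree four is the least possible among positive definite forms.

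*2020 Mathematics Subject Classification.* 49J15, 49K40, 37D05, 93C15.

*Key words and phrases.* Bolza problem, horseshoe, overtaking optimal trajectory-control pair, rate of convergence, turnpike property.

## 1. Introduction

A solution of an optimal control problem with the turnpike property consists of a long arc near a steady state and two transient arcs. For Bolza problems with linear equations and nonconvex integrands the transient arcs were described by Zaslavski [19], who extended his results on Lagrange problems [18]. They are close to infinite horizon optimal trajectories whose initial points minimize a certain function $\phi_h$. This description gives no rate. When $\phi_h$ has several minimizers, it also does not say which of them are approached.

More is known under additional assumptions. For linear-quadratic problems with prescribed endpoints, Ašković, Trélat and Zidani [1] expand the value and the trajectories with exponentially small remainders. Exponential turnpike estimates for nonlinear problems, under nondegeneracy and smallness conditions, are due to Trélat and Zuazua [16]; see also [13] and the survey [17]. One might therefore expect a rate in the theorem of [19] when the turnpike is exponential and the data are polynomials, through a Łojasiewicz inequality for $\phi_h$. This works for positive definite quadratic integrands. In the present paper we show that for quartic integrands the minimizers of $\phi_h$ and the motion of the optimal initial state can both be prescribed.

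We consider the controllable system

$$x'(t)=Ax(t)+Bu(t),\qquad x(t)\in R^n,\ u(t)\in R^m. \tag{1.1}$$

As in [19], $X(A,B,T_1,T_2)$ denotes the set of its trajectory-control pairs on $[T_1,T_2]$, with $x$ absolutely continuous and $u$ measurable, and

$$I^f(T_1,T_2,x,u)=\int_{T_1}^{T_2}f(x(t),u(t))\,dt .$$

The infimum of $I^f(0,T,x,u)$ subject to $x(0)=y$, $x(T)=z$ is denoted by $\sigma(f,y,z,T)$. The infimum of $\liminf_{T\to\infty}T^{-1}I^f(0,T,x,u)$ over $X(A,B,0,\infty)$ is denoted by $\mu(f)$. The assumptions of [19] are as follows.

(A1) The function $f$ is continuous and is convex in $u$. There are $a_0>0$ and an increasing unbounded function $\psi\ge0$ such that $f(x,u)+a_0$ majorizes $\psi(|x|)$, $\psi(|u|)$ and $t\psi(t)$, where $t=(|Ax+Bu|-a_0|x|)_+$. Uniformly for bounded $x$, we have $f(x,u)/|u|\to\infty$ as $|u|\to\infty$. Given $M,\epsilon>0$, the values of $f$ at two sufficiently close points with $|x|\le M$ and sufficiently large $|u|$ differ by at most $\epsilon$ times the larger value.

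(A2) There is $(x_f,u_f)$ with $Ax_f+Bu_f=0$ and $f(x_f,u_f)=\mu(f)$, and these conditions determine $x_f$.

(A3) If $(x,u)\in X(A,B,0,\infty)$ and $I^f(0,T,x,u)-T\mu(f)$ is bounded in $T$, then $x(t)\to x_f$.

Let $\mathfrak A$ be the set of lower semicontinuous functions $h:R^n\times R^n\to R^1$ which are bounded from below and bounded on bounded sets. For $h\in\mathfrak A$ we study the problem

$$(P_{h,T})\qquad I^f(0,T,x,u)+h(x(0),x(T))\to\min,\qquad (x,u)\in X(A,B,0,T).$$

A pair whose cost exceeds the infimum by at most $\delta$ is called a $\delta$-solution. We write $(x_T,u_T)$ for an arbitrary exact solution.

For $\kappa\in\{2,4\}$, let $\mathcal F_\kappa$ be the set of forms (homogeneous polynomials) $f(x,u)$ of degree $\kappa$ which are positive outside the origin and convex in $u$. By Lemma 4.4 below, these integrands satisfy (A1)–(A3) and have the exponential turnpike property.

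## 2. Known results on solutions near the endpoints

Assume (A1)–(A3). A pair $(x,u)\in X(A,B,0,\infty)$ is $(f,A,B)$-overtaking optimal if

$$\limsup_{T\to\infty}[I^f(0,T,x,u)-I^f(0,T,\tilde x,\tilde u)]\le0$$

for all pairs $(\tilde x,\tilde u)$ with the same initial state. Such a pair starts from every $y\in R^n$ [19, Theorem 2.2], and along it one defines

$$\pi^f(y)=\liminf_{T\to\infty}[I^f(0,T,x,u)-T\mu(f)].$$

The function $\pi^f_-$ is defined in the same way for $(f,-A,-B)$. Put

$$\phi_h(y,z)=\pi^f(y)+\pi^f_-(z)+h(y,z).$$

The set $\mathcal S(h)$ of minimizers of $\phi_h$ is nonempty and compact [19, Lemma 9.1]. We recall the result of [19] only for unperturbed data, since our lower bounds hold already in this case.

**Theorem 2.1** (Theorem 5.3 of [19]). *Given $h\in\mathfrak A$, $L_0>0$ and $\epsilon\in(0,1)$, one can find $\delta>0$ and $L_1>L_0$ with the following property. If $T\ge L_1$ and $(x,u)$ is a $\delta$-solution of $(P_{h,T})$, then*

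$$|x(t)-x_1^*(t)|\le\epsilon,\qquad |x(T-t)-x_2^*(t)|\le\epsilon,\qquad t\in[0,L_0],$$

*for some overtaking optimal trajectories $x_1^*$ of $(f,A,B)$ and $x_2^*$ of $(f,-A,-B)$ with $(x_1^*(0),x_2^*(0))\in\mathcal S(h)$.*

In particular, the limit points of $(x_T(0),x_T(T))$ as $T\to\infty$ form a nonempty compact subset of the compact set $\mathcal S(h)$.

## 3. Main results

A *gauge* is a locally Lipschitz function $\eta:[0,\infty)\to(0,1]$ with $|\eta'|\le\eta$ almost everywhere. An example is $\eta(t)=(1+t)^{-1}$. Our first result is a converse to the last observation of Section 2.

**Theorem 3.1.** *For every natural number $d$ there exists $n_0$ such that the following holds. Let $(A,B)$ be controllable and $\operatorname{rank}B\ge n_0$. Then there exist $f\in\mathcal F_4$, polynomials $h_1,h_2$ on $R^n$ and a linear map $\Pi:R^n\to R^d$ such that*

$$h^p(y,z):=h_1(y)+h_2(z)+\langle p,y\rangle$$

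*belongs to $\mathfrak A$ for all $p\in R^n$, and the two assertions below hold for every nonempty compact set $K\subset[0,1]^d$. We say that $p$ realizes $K$ if $(y,z)\mapsto\Pi y$ maps $\mathcal S(h^p)$ bijectively onto $K$.*

*1. Let $\eta$ be a gauge tending to zero, and let $\gamma:[0,\infty)\to[0,1]^d$ be a Lipschitz curve with $|\gamma'|\le\eta$ a.e. and $\operatorname{dist}(\gamma(T),K)\to0$. Then there exist $p$ realizing $K$ and $C>0$ such that, for all large $T$, every solution of $(P_{h^p,T})$ satisfies*

$$|\Pi x_T(0)-\gamma(T)|\le C\eta(T).$$

*2. Let $L\subset K$ be nonempty and compact. Then there exists $p$ realizing $K$ such that, for every choice of solutions of $(P_{h^p,T})$, the set of limit points of $\Pi x_T(0)$ as $T\to\infty$ is $L$.*

The data $f,h_1,h_2,\Pi$ are fixed before $K$, $L$ and $\gamma$ are given. The case $A=0$, $B=I$, $n\ge n_0$ of the calculus of variations is included.

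**Theorem 3.2.** *Let $A,B,f,h^p$ be as in Theorem 3.1 with $d=1$.*

*1. Let $\Omega:[0,\infty)\to(0,\infty)$ tend to zero. There exists $p$ such that $\mathcal S(h^p)$ is a single point $(y_*,z_*)$ and, for all large $T$, every solution of $(P_{h^p,T})$ satisfies*

$$|x_T(0)-y_*|\ge\Omega(T).$$

*2. Let $\Lambda:(0,1)\to(0,\infty)$ be nonincreasing. There exists $p$ such that, for all sufficiently small $\epsilon$ and all $L_0>0$, any numbers $\delta,L_1$ having the property in Theorem 2.1 for $h=h^p$ satisfy*

$$L_1\ge\Lambda(\epsilon),\qquad \delta\le1/\Lambda(\epsilon).$$

The next result, which follows from standard arguments, marks the limits of such examples. Degree two does not suffice, and the vectors $p$ which produce slow convergence must form a null set.

**Proposition 3.3.** *Let $(A,B)$ be controllable.*

*1. If $f\in\mathcal F_2$ and $h\in\mathfrak A$ is a polynomial, then $\mathcal S(h)$ is an algebraic set, and the distance from $(x_T(0),x_T(T))$ to it tends to zero exponentially.*

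*2. If $f\in\mathcal F_2\cup\mathcal F_4$ and $h^p(y,z)=h(y,z)+\langle p,y\rangle$ belongs to $\mathfrak A$ for all $p$, then for almost every $p$ the initial states of solutions of $(P_{h^p,T})$ converge exponentially to a point.*

We do not estimate $n_0$ or the degree of $h_2$, and systems with few controls are not covered by Theorems 3.1 and 3.2. The Hessian of a quartic form vanishes at the turnpike, so our examples do not contradict [13, 16].

Theorem 3.1 has analogues in two other fields. In statistical mechanics, Gibbs measures may diverge as the temperature tends to zero [6, 7], and their sets of limit points can be prescribed within a large class by changing the interaction [9, 10]. Bournez and Pouly [3] constructed one polynomial differential equation whose solutions approximate all continuous functions. Their idea of storing a function in an initial condition lies behind Lemma 6.2. That lemma is proved independently, because we need a compact phase space and no change of time. In Section 7 we combine three known devices: the reduction of trigonometric flows to quadratic equations by Fourier modes [15, Proposition 2.1], Mañé's Lagrangians vanishing on the graph of a vector field [12], and the addition of the derivative of a storage function to the cost.

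The proof uses two flows on tori, both depending on a constant parameter $s$, which are realized as trajectories of zero excess cost. The first trajectory tends to the turnpike exactly when $s$ belongs to a prescribed compact set, and this determines $\mathcal S(h^p)$. The second carries the prescribed curve to the right endpoint, where an exponentially small term of $h_2$ compares it with $s$. The vector $p$ sets the initial conditions of both flows.

## 4. Auxiliary results

The letter $C$ denotes positive constants which may change from line to line.

**Proposition 4.1** (Łojasiewicz inequality; see [2, Corollary 2.6.7]). *Let $H\ge0$ be a polynomial having a zero, and let $\mathcal B$ be a bounded set. There exist $C$ and $\nu\ge4$ such that $\operatorname{dist}(y,H^{-1}(0))^\nu\le CH(y)$ for $y\in\mathcal B$.*

**Proposition 4.2** (Smale's horseshoe [14]; see [11, Sections 2.5, 6.4 and 18.2]). *For every $k\ge0$ there is a diffeomorphism of the two-dimensional torus, smoothly isotopic to the identity, such that every diffeomorphism sufficiently $C^1$-close to it has a compact invariant set on which it is topologically conjugate to the full two-sided shift on $2^{k+1}$ symbols. For each of these diffeomorphisms there are $C,\lambda_0>0$ such that two points whose codes agree in all positions $|l|<j$ are at distance at most $Ce^{-\lambda_0j}$.*

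Here one takes the $(k+1)$-th iterate of the horseshoe map with two symbols.

**Lemma 4.3.** *Let $g_0\ge0$ and $g_1$ be quartic forms, and let $g_1>0$ at every nonzero point where $g_0=0$. Then $g_0+\epsilon g_1$ is positive definite for small $\epsilon>0$.*

*Proof.* The part of the unit sphere where $g_1\le0$ is compact, and $g_0$ is positive on it. □

**Lemma 4.4.** *Let $f\in\mathcal F_\kappa$. Then (A1)–(A3) hold with $x_f=0$, $u_f=0$, $\mu(f)=0$, and*

$$\pi^f(y)=\min\{I^f(0,\infty,x,u):\ (x,u)\in X(A,B,0,\infty),\ x(0)=y\}. \tag{4.1}$$

*The same is true for $\pi^f_-$ and $(-A,-B)$. There are $C,c>0$ such that, for $T\ge4$, every pair attaining $\sigma(f,y,z,T)$ satisfies*

$$|x(t)|^\kappa\le C(|y|^\kappa+|z|^\kappa)e^{-c\min\{t,T-t\}},\qquad t\in[0,T], \tag{4.2}$$

*and*

$$|\sigma(f,y,z,T)-\pi^f(y)-\pi^f_-(z)|\le C(|y|^\kappa+|z|^\kappa)e^{-cT}. \tag{4.3}$$

*For $h\in\mathfrak A$, the problems $(P_{h,T})$, $T\ge4$, have solutions, whose endpoints are uniformly bounded. The optimal values tend to $\inf(\phi_h)$, and for some $C_h>0$,*

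$$\phi_h(x_T(0),x_T(T))\le\inf(\phi_h)+C_he^{-cT}. \tag{4.4}$$

*Proof.* The function $f$ is comparable with $|x|^\kappa+|u|^\kappa$, and $|\nabla f|\le C(|x|+|u|)^{\kappa-1}$. This gives (A2), and (A1) with $\psi$ a small multiple of the identity. Since $|x|+|x'|\le C(|x|+|u|)$, on every interval $J$ of length at least one we have

$$\sup_J|x|^\kappa\le C\int_Jf(x,u)\,dt. \tag{4.5}$$

This implies (A3).

By controllability, $y$ can be steered to $0$, and $0$ to $z$, in unit time by bounded controls which depend linearly on $y$ and $z$. Hence

$$\pi^f(y),\ \pi^f_-(y)\le C|y|^\kappa,\qquad \sigma(f,y,z,\tau)\le C(|y|^\kappa+|z|^\kappa)\quad(\tau\ge2). \tag{4.6}$$

As $f\ge0$, an overtaking optimal pair minimizes the integral over $[0,\infty)$, which is (4.1).

Let $(x,u)$ attain $\sigma(f,y,z,T)$; such a pair exists by [19, Proposition 6.1]. Set $I(t)=I^f(t,T-t,x,u)$. By (4.6), for a.e. $t\in[0,T/2-1]$,

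$$I(t)\le C(|x(t)|^\kappa+|x(T-t)|^\kappa)\le-c^{-1}I'(t)$$

with some $c>0$. Thus $I(t)\le e^{-ct}I(0)$, and (4.2) follows from (4.5) and (4.6). The same argument with $I^f(t,\infty,x,u)$ shows that minimizers in (4.1) satisfy $|x(t)|^\kappa\le C|y|^\kappa e^{-ct}$, and likewise for $\pi^f_-$.

Cutting $(x,u)$ at $T/2$, we obtain

$$\pi^f(y)+\pi^f_-(z)\le\sigma(f,y,z,T)+\pi^f(x(T/2))+\pi^f_-(x(T/2)).$$

For the opposite estimate, follow a minimizer for $\pi^f(y)$ on $[0,T/2-1]$ and a reversed minimizer for $\pi^f_-(z)$ on $[T/2+1,T]$, and join them using (4.6). After $c$ is halved, these two estimates give (4.3).

Solutions of $(P_{h,T})$ exist by [19, Proposition 6.4] and the lower semicontinuity of $h$. Comparison with the zero pair gives $I^f(0,T,x_T,u_T)\le h(0,0)-\inf(h)$, so their endpoints are bounded by (4.5). Now apply (4.3) to these endpoints and to a point of $\mathcal S(h)$. The optimal value lies between $\phi_h(x_T(0),x_T(T))-Ce^{-cT}$ and $\inf(\phi_h)+Ce^{-cT}$, which proves the remaining claims. □

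## 5. Proof of Proposition 3.3

If $f\in\mathcal F_2$, then (4.1) is the linear-quadratic regulator problem, so $\pi^f$ and $\pi^f_-$ are quadratic forms [4]. Hence $\phi_h-\inf(\phi_h)$ is a nonnegative polynomial. Assertion 1 follows from (4.4) and Proposition 4.1.

In Assertion 2, the function $v(p)=\inf(\phi_{h^p})$ is finite and concave. By Alexandrov's theorem [8, Section 6.4], it has a second order expansion at almost every $p$. For such $p$, with $y_*=\nabla v(p)$ and all small $q$,

$$\phi_{h^p}(y,z)+\langle q,y\rangle\ge v(p+q)\ge v(p)+\langle q,y_*\rangle-C|q|^2 .$$

For $y$ in a bounded set take $q=-\epsilon(y-y_*)$ with $\epsilon>0$ small. We get $\phi_{h^p}(y,z)-v(p)\ge\epsilon|y-y_*|^2/2$. Together with (4.4), this proves Assertion 2. Proposition 3.3 is proved.

## 6. Auxiliary results for Theorem 3.1: flows on tori

Let $\mathbb T=R^1/2\pi\mathbb Z$. On $\mathbb T^N$ we use the distance

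$$\|\theta-\tilde\theta\|=\Big(\sum_j|e^{\mathrm i\theta_j}-e^{\mathrm i\tilde\theta_j}|^2\Big)^{1/2}.$$

Points and curves in $R^N$ are also regarded as points and curves in $\mathbb T^N$. A vector field is *trigonometric* if its components are real trigonometric polynomials.

**Lemma 6.1.** *Let $k\ge1$. There exist a trigonometric field $Z$ on $\mathbb T^3$, a number $\lambda_0>0$, and a trajectory $\varphi_\omega$ of $Z$ for each sequence $\omega=(\omega_j)_{j\ge0}$ of vectors $\omega_j=(\omega_{j0},\dots,\omega_{jk})\in\{-1,1\}^{k+1}$, with the following properties.*

*(i) If $\omega_l=\tilde\omega_l$ for $l<j$, then $\|\varphi_\omega(t)-\varphi_{\tilde\omega}(t)\|\le Ce^{-\lambda_0(j-t)}$ for $t\in[0,j]$.*

*(ii) For each $i\in\{0,\dots,k\}$ and $N>0$ there is a trigonometric polynomial $\Phi$ such that, for all $\omega$ and $j$,*

$$|\Phi(\varphi_\omega(t))-N\omega_{ji}\sin^2\pi t|\le1,\qquad t\in[j,j+1].$$

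*Proof.* Make the isotopy in Proposition 4.2 stationary near its ends. The diffeomorphism is then the time-one map of a smooth vector field on $\mathbb T^2$ which is $1$-periodic in time. Approximate this field in $C^2$ by a trigonometric polynomial in the two angles and $2\pi t$. Adjoining the equation $\varphi_3'=2\pi$, we obtain $Z$. Proposition 4.2 applies to its return map to $\{\varphi_3=0\}$.

For a two-sided sequence $\omega$, let $\varphi_\omega$ start at the point with code $\omega$. One-sided sequences are extended by a fixed symbol in all negative positions. Property (i) holds at integer times by Proposition 4.2, and at other times because the flow is Lipschitz on unit time intervals.

The continuous map $(\omega,t)\mapsto\varphi_\omega(t)$, with $\omega$ two-sided and $t\in[0,1]$, has a compact domain. It only identifies points having $t=1$ with points having $t=0$. The function $N\omega_{0i}\sin^2\pi t$ vanishes at all these points, so it defines a continuous function on the compact image. Property (ii) follows from the Stone–Weierstrass theorem. □

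**Lemma 6.2.** *For every $k\ge1$ there exist a trigonometric field $Z_k$ on $\mathbb T^{k+4}$ and $C_*\ge1$ with the following property. Let $\eta$ be a gauge and let $\gamma:[0,\infty)\to R^k$ be Lipschitz, with $|\gamma_i'|\le\eta$ a.e. for all $i$. Then $Z_k$ has a trajectory whose last $k$ components, suitably lifted to $R^1$, satisfy*

$$|c_i(t)-\gamma_i(t)|\le C_*\eta(t),\qquad t\ge0,\quad i=1,\dots,k.$$

*Proof.* It is enough to prove the lemma for gauges with $|\eta'|\le\lambda\eta$, where $\lambda\in(0,\min\{1,\lambda_0/2\}]$ is a constant chosen below. Indeed, one can then apply the result to $\gamma(\lambda t)$, $\eta(\lambda t)$ and divide the field by $\lambda$. The constants in the proof do not depend on $\lambda,\gamma,\eta$.

Let $\Phi_0$ be given by Lemma 6.1(ii) with $i=0$, $N=4$. By (i), there is $C_0$ such that

$$\int_0^t|\Phi_0(\varphi_\omega)-\Phi_0(\varphi_{\tilde\omega})|\,d\tau\le C_0e^{-\lambda_0(j-t)},\qquad t\in[0,j], \tag{6.1}$$

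whenever $\omega_l=\tilde\omega_l$ for $l<j$. Put $M_0=C_0+12$ and choose $N$ with

$$\tfrac12Ne^{-M_0-1}-2e^{M_0+1}-e\ge1. \tag{6.2}$$

Let $\Phi_1,\dots,\Phi_k$ be given by (ii) with this $N$. Consider the system

$$\varphi'=Z(\varphi),\qquad \beta'=\Phi_0(\varphi)\sin\beta,\qquad c_i'=\Phi_i(\varphi)\sin\beta\quad(i=1,\dots,k).$$

For $\beta\in(0,\pi)$ set $\xi=\log\tan(\beta/2)$. Then $\xi'=\Phi_0(\varphi)$ and $\sin\beta=1/\cosh\xi$. For each $\omega$ take the solution with $\varphi=\varphi_\omega$, $\xi(0)=\log\eta(0)$, $c(0)=\gamma(0)$, and define its errors by

$$\Delta_0^\omega=\xi-\log\eta,\qquad \Delta_i^\omega=c_i-\gamma_i\quad(i\ge1).$$

We choose $\omega$ by induction. Given $\omega_0,\dots,\omega_{j-1}$, let $\omega^j$ be any infinite continuation of this word. For $i=0,\dots,k$, set $\omega_{ji}=-1$ if $\Delta_i^{\omega^j}(j)\ge0$, and $\omega_{ji}=1$ otherwise. Write $\Delta_i$ for the errors of the resulting sequence.

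We have $|\Delta_0'|\le6$ and

$$\omega_{j0}(\Delta_0(j+1)-\Delta_0(j))\ge2-1-\lambda\ge0 .$$

If $|\Delta_0(j)|>C_0$, then by (6.1) the sign of $\omega_{j0}$ is opposite to that of $\Delta_0(j)$, so that $|\Delta_0(j+1)|\le\max\{|\Delta_0(j)|,6\}$. By induction $|\Delta_0(j)|\le C_0+6$, and hence $|\Delta_0(t)|\le M_0$ for all $t$. Since $\eta\le1$ and $e^{-|\xi|}\le1/\cosh\xi\le2e^{-|\xi|}$,

$$e^{-M_0}\eta\le\sin\beta\le2e^{M_0}\eta. \tag{6.3}$$

Let $i\ge1$. On $[j,j+1]$ we have $e^{-1}\le\eta/\eta(j)\le e$. Thus (ii), (6.2) and (6.3) give

$$\omega_{ji}(\Delta_i(j+1)-\Delta_i(j))\ge\eta(j),\qquad |\Delta_i'|\le C_1\eta(j)\ \text{ on }[j,j+1], \tag{6.4}$$

for some constant $C_1$. The function $\log\cosh$ is $1$-Lipschitz. Therefore, by (i), (6.1) and (6.3), the values of $c_i'(t)$ for $\omega$ and $\omega^j$ differ, for $t\le j$, by at most

$$C\eta(t)e^{-\lambda_0(j-t)}\le C\eta(j)e^{-\lambda_0(j-t)/2}.$$

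Integrating, and increasing $C_1$ if necessary, we get $|\Delta_i(j)-\Delta_i^{\omega^j}(j)|\le C_1\eta(j)$. So if $|\Delta_i(j)|>C_1\eta(j)$, the sign of $\omega_{ji}$ is opposite to that of $\Delta_i(j)$. In view of (6.4), in all cases

$$|\Delta_i(j+1)|\le\max\{|\Delta_i(j)|-\eta(j),\ 2C_1\eta(j)\}.$$

Choose $\lambda$ so small that $2C_1e^\lambda\le2C_1+1$. Since $\Delta_i(0)=0$ and $\eta(j)\le e^\lambda\eta(j+1)$, induction gives $|\Delta_i(j)|\le(2C_1+1)\eta(j)$. By (6.4), the lemma holds with $C_*=e(3C_1+1)$. □

**Lemma 6.3.** *There exist a trigonometric field $Y$ on $\mathbb T^d\times\mathbb T^{d+6}$, whose first $d$ components vanish, and real trigonometric polynomials $\rho,q$ such that*

$$4\rho q+\langle\nabla q,Y\rangle<0\quad\text{everywhere} \tag{6.5}$$

*and the following holds. Let $K_t$, $t\ge0$, be a nonincreasing family of nonempty compact subsets of $\mathbb T^d$ with intersection $K\ne\mathbb T^d$. Then there is $a\in\mathbb T^{d+6}$ such that the trajectories $\theta_s$ of $Y$ with $\theta_s(0)=(s,a)$ satisfy:*

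*(i) if $s\in K_T$, then $\rho(\theta_s(t))\le-1/2$ for $t\in[0,T]$;*

*(ii) if $s\notin K$, then $\rho(\theta_s(t))\ge0$ for all large $t$.*

*Proof.* Apply Lemma 6.2 with $k=d+1$. Denote the last $d+1$ components of $\vartheta\in\mathbb T^{d+5}$ by $(c_0,c)\in\mathbb T\times\mathbb T^d$, and put

$$D(s,c)=\frac{\|s-c\|^2}{4d},\qquad b=\frac{\sin c_0-D(s,c)}{16}.$$

Then $0\le D\le1$ and $|b|\le1/8$. With one more angle $\alpha$, define $Y,\rho,q$ by

$$s'=0,\qquad\vartheta'=Z_{d+1}(\vartheta),\qquad\alpha'=(\sin^2\alpha+b)\cos\alpha,\qquad\rho=-q=\sin\alpha-\tfrac12 .$$

The variable $\chi=\sin\alpha$ satisfies

$$\chi'=(1-\chi^2)(\chi^2+b), \tag{6.6}$$

and (6.5) means that $(1-2\chi)^2+(1-\chi^2)(\chi^2+b)>0$. If $\chi^2\ge1/8$, both terms are nonnegative, and the second is positive when the first vanishes. If $\chi^2<1/8$, the sum is at least $(1-2\chi)^2+\chi^2-1/8\ge1/5-1/8$. This proves (6.5).

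Choose sequences $s_j\notin K$ and $\delta_j\in(0,1/5)$, $j\ge1$, such that $D(\cdot,s_j)>5\delta_j$ on $K$ and the open sets $\{D(\cdot,s_j)<\delta_j\}$ cover $\mathbb T^d\setminus K$. Choose a decreasing sequence $\eta_j>0$ with $2C_*\eta_j\le\delta_j$. We construct a curve $(\gamma_0,\gamma)$ in $R^1\times R^d$ and a gauge $\eta$ in consecutive stages, starting from $\gamma_0=-\pi/2$, $\gamma=0$, $\eta=\eta_1$. Stage $j$ has four steps.

(a) The curve rests for at least unit time, while $\eta$ is lowered to $\eta_j$ with $|\eta'|\le\eta$. The step ends at a time $t$ for which $D(\cdot,s_j)>4\delta_j$ on $K_t$. All large $t$ have this property, by compactness. For the rest of the stage $\eta=\eta_j$.

(b) With speed $\eta_j$, first $\gamma$ moves to $s_j$, and then $\gamma_0$ increases to $\arcsin3\delta_j$.

(c) The curve rests for time $32/\delta_j$.

(d) With speed $\eta_j$, the component $\gamma_0$ decreases to $-\pi/2$.

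Let $\vartheta(t)$ be the trajectory which Lemma 6.2 assigns to this curve, and put $a=(\vartheta(0),0)$. Then $\chi(0)=0$ and

$$|16b-\sin\gamma_0+D(s,\gamma)|\le2C_*\eta .$$

Hence $b<0$ whenever $\gamma_0=-\pi/2$. At any other time $t$ of stage $j$ we have $\gamma=s_j$, and $16b\le3\delta_j-4\delta_j+\delta_j=0$ for $s\in K_t$. Thus for $s\in K_T$ we have $b\le0$ on $[0,T]$. Comparison in (6.6) gives $\chi\le0$ on $[0,T]$, which is (i).

The right side of (6.6) is positive at $\chi=\pm1/2$. Therefore $\chi>-1/2$ at all times, and (ii) holds if $\chi$ ever reaches $1/2$. Let $s\notin K$, and choose $j$ with $D(s,s_j)<\delta_j$. During step (c) of stage $j$ we have $16b\ge3\delta_j-\delta_j-\delta_j=\delta_j$. If $|\chi|<1/2$ throughout this step, then $\chi'\ge3\delta_j/64$ there, and $\chi$ increases by at least $3/2$. This contradiction proves (ii). □

## 7. Auxiliary results for Theorem 3.1: quartic integrands

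Let $Y$ be a trigonometric field on $\mathbb T^N$, and let $\rho,q$ be real trigonometric polynomials satisfying (6.5). Choose $J\ge1$ such that all frequencies of $Y,\rho,q$ lie in $F=\{-J,\dots,J\}^N$, and let $\ell$ be the cardinality of $F$. Consider the real Euclidean space

$$V=\{\zeta\in\mathbb C^F:\ \zeta_{-k}=\overline{\zeta_k}\}$$

and the map $E:\mathbb T^N\to V$ given by $E(\theta)_k=e^{\mathrm i\langle k,\theta\rangle}$. Note that $\zeta_0$ is real and $|E(\theta)|^2=\ell$. Every real trigonometric polynomial with frequencies in $F$ is a linear function of $E(\theta)$. Put

$$G(\zeta)=\sum_{j,\,k,\,j+k\in F}|\zeta_j\zeta_k-\zeta_0\zeta_{j+k}|^2 .$$

The terms with $j=-k$ show that $\big||\zeta_k|^2-\zeta_0^2\big|\le\sqrt{G(\zeta)}$. So if $G(\zeta)=0$, then either $\zeta=0$, or $k\mapsto\zeta_k/\zeta_0$ is unimodular and multiplicative on $F$. Consequently,

$$G^{-1}(0)=\{rE(\theta):\ r\in R^1,\ \theta\in\mathbb T^N\},\qquad\big||\zeta|^2-\ell\zeta_0^2\big|\le\ell\sqrt{G(\zeta)}. \tag{7.1}$$

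Let $\mathcal X=V\times(V\otimes V)$, where the tensor product is real and has its natural Euclidean norm.

**Lemma 7.1.** *There exist quartic forms $g\ge0$ on $\mathcal X\times\mathcal X$ and $P$ on $\mathcal X$, and a globally Lipschitz map $W:\mathcal X\to\mathcal X$, with the following properties.*

*(i) The form $g(x,v)-\langle\nabla P(x),v\rangle$ is positive definite and is convex in $v$.*

*(ii) $|v-W(x)|^4\le Cg(x,v)$ for all $x,v$.*

*(iii) Let $\theta'=Y(\theta)$ and $r(t)=\exp\int_0^t\rho(\theta(\tau))\,d\tau$. The solution of $x'=W(x)$, $x(0)=(E(\theta(0)),0)$, has the form $x=(rE(\theta),w)$ and satisfies*

$$g(x,x')=0,\qquad|w(t)|\le\ell\int_0^te^{\tau-t}r(\tau)\,d\tau .$$

*Proof.* If $r'=\rho(\theta)r$ and $\theta'=Y(\theta)$, then

$$(rE(\theta)_k)'=r\big(\rho(\theta)+\mathrm i\langle k,Y(\theta)\rangle\big)E(\theta)_k .$$

The factor multiplying $r$ is a quadratic form in $E(\theta)$. Hence there is a linear map $\mathcal L:V\otimes V\to V$ such that

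$$(rE(\theta))'=\mathcal L\big(rE(\theta)\otimes E(\theta)\big). \tag{7.2}$$

For $x=(\zeta,w)$ and $v=(v_1,v_2)$, put $U=v_2+w$ and

$$g(x,v)=2\ell^2|\zeta_0U-\zeta\otimes\zeta|^2+(|U|^2-\ell^2\zeta_0^2)^2+|v_1-\mathcal LU|^4+G(\zeta).$$

In the first two summands the terms $\pm2\ell^2\zeta_0^2|U|^2$ cancel. Their sum is therefore $|U|^4$ plus an affine function of $U$, and $g$ is convex in $v$. By (7.1), $g(x,v)=0$ if and only if, for some $r$ and $\theta$,

$$\zeta=rE(\theta),\qquad U=rE(\theta)\otimes E(\theta),\qquad v_1=\mathcal LU. \tag{7.3}$$

Let $\hat q$ be the linear form with $\hat q(E(\theta))=q(\theta)$, and let $-c<0$ be the maximum of the left side of (6.5). Consider a point (7.3). By (7.2), the derivative of $\zeta_0^3\hat q(\zeta)$ in the direction $v$ equals $r^4(4\rho q+\langle\nabla q,Y\rangle)\le-cr^4$. By Young's inequality, the derivative of $|w|^4$ is

$$4|w|^2\langle w,U-w\rangle\le|U|^4-|w|^4=\ell^4r^4-|w|^4 .$$

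Thus the form $P_0=\zeta_0^3\hat q(\zeta)+\frac{c}{2\ell^4}|w|^4$ satisfies $\langle\nabla P_0(x),v\rangle<0$ at all nonzero points (7.3). By Lemma 4.3, (i) holds for $P=\epsilon P_0$ with $\epsilon>0$ small.

Define

$$U_*(\zeta)=\ell\zeta_0|\zeta|^{-2}\zeta\otimes\zeta,\quad U_*(0)=0,\qquad W(\zeta,w)=(\mathcal LU_*(\zeta),\ U_*(\zeta)-w).$$

The map $U_*$ is homogeneous of degree one and smooth outside the origin, so $W$ is globally Lipschitz. Moreover, $U_*(rE(\theta))=rE(\theta)\otimes E(\theta)$. Hence (iii) follows from (7.2), (7.3) and the equation $w'=U_*-w$.

To prove (ii), it suffices to show that $|U-U_*|^2\le C\sqrt g$. We have $|U_*|\le\ell|\zeta|$. If $|U|>2\ell|\zeta|$, then $\sqrt g\ge\frac34|U|^2$ and $|U-U_*|\le\frac32|U|$, as required. Suppose that $|U|\le2\ell|\zeta|$. Then (7.1) and the identity

$$|\zeta|^2(U-U_*)=(|\zeta|^2-\ell\zeta_0^2)U+\ell\zeta_0(\zeta_0U-\zeta\otimes\zeta)$$

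give $|\zeta||U-U_*|\le C\sqrt g$. It remains to use $|U-U_*|\le3\ell|\zeta|$. □

## 8. Proof of Theorem 3.1

**Step 1. The integrand.** We apply Lemma 7.1 twice, and distinguish the resulting objects by the indices $1$ and $2$. The first application is to the data of Lemma 6.3. The second is to

$$s'=0,\qquad\vartheta'=Z_{2d+2}(\vartheta),\qquad(s,\vartheta)\in\mathbb T^d\times\mathbb T^{2d+6},\qquad\rho=-1,\quad q=1 .$$

Here the last $2d+2$ components of $\vartheta$ are denoted by $c^1,c^2\in\mathbb T^{d+1}$. Put $n_0=\dim\mathcal X_1+\dim\mathcal X_2$.

Let $(A,B)$ be controllable, with $\operatorname{rank}B\ge n_0$. By Brunovský's theorem [5], an invertible linear change of the state and an invertible linear feedback transformation of the control bring (1.1) to $\operatorname{rank}B$ scalar equations $\xi^{(k)}=v$ of various orders $k\ge1$. The remaining controls do not enter the equations.

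In each equation use the states $\xi_j=(d/dt+1)^j\xi$, $0\le j<k$. Then $\xi_j'=-\xi_j+\xi_{j+1}$ for $j<k-1$. In $n_0$ of the equations take $\xi_{k-1}'$ as the new control, and in the others take $\xi_{k-1}'+\xi_{k-1}$. The system becomes

$$(x^0)'=A_0x^0+A_1x^1+A_2x^2+B_0u^0,\qquad(x^1)'=u^1,\qquad(x^2)'=u^2. \tag{8.1}$$

Here $x^i=(\zeta^i,w^i)\in\mathcal X_i$ for $i=1,2$, and all eigenvalues of $A_0$ equal $-1$. The components $x^0,u^0$ may be absent. These transformations preserve $\mathcal F_4$ and the statement of the theorem, so we assume that (1.1) is (8.1).

Let $Q$ be a positive definite quadratic form whose derivative along $(x^0)'=A_0x^0$ is negative definite. Define

$$g(x,u)=|u^0|^4+g_1(x^1,u^1)+g_2(x^2,u^2),\qquad P(x)=\epsilon Q(x^0)^2+P_1(x^1)+P_2(x^2),$$

$$f(x,u)=g(x,u)-\langle\nabla P(x),Ax+Bu\rangle . \tag{8.2}$$

The form $f$ is convex in $u$. For $\epsilon=0$ it is nonnegative and vanishes only when all variables except $x^0$ vanish. At such points with $x^0\ne0$, the coefficient of $\epsilon$ is positive. By Lemma 4.3, we can fix $\epsilon>0$ such that $f\in\mathcal F_4$.

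The map $W(x)=(A_0x^0+A_1x^1+A_2x^2,W_1(x^1),W_2(x^2))$ is globally Lipschitz, with a constant $L_W$. By Lemma 7.1(ii),

$$|Ax+Bu-W(x)|^4\le Cg(x,u). \tag{8.3}$$

**Step 2. The endpoint cost.** For $s\in\mathbb T^d$ and $a=(a^1,a^2)\in\mathbb T^{d+6}\times\mathbb T^{2d+6}$, put

$$\mathbf y(s,a)=\big(0,\ (E_1(s,a^1),0),\ (E_2(s,a^2),0)\big)\in R^n .$$

There are real linear maps $\Pi:R^n\to R^d$ and $\iota_j:R^n\to\mathbb C$ such that

$$\Pi\mathbf y(s,a)=(2\sin s_1,\dots,2\sin s_d),\qquad\iota_j\mathbf y(s,a)=e^{\mathrm ia_j},$$

where $a_j$ runs over all components of $a$.

By (7.1), the image $\mathcal T$ of $\mathbf y$ is defined by polynomial equations. They are $x^0=0$, the equations $w^i=0$, $G_i(\zeta^i)=0$, $\zeta^i_0=1$ for $i=1,2$, and the equalities of those coordinates of $\zeta^1$ and $\zeta^2$ which represent $e^{\mathrm is_j}$. Let $H(y)$ be the sum of the squared moduli of these polynomials and of the term $(|y|^2-\ell_1-\ell_2)^4$. Then $H^{-1}(0)=\mathcal T$, and $H$ grows at least as $|y|^8$. Put

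$$H_a(y)=H(y)+\sum_j|\iota_jy-e^{\mathrm ia_j}|^2 .$$

Let $\nu\ge4$ be given by Proposition 4.1 for $H$ on the set $\{H\le1\}$. If $H_a(y)\le1$, then $y$ is within $CH_a(y)^{1/\nu}$ of a point $\mathbf y(s,\tilde a)$, and the second summand of $H_a$ gives $\|\tilde a-a\|\le CH_a(y)^{1/\nu}$. Hence

$$\min_s|y-\mathbf y(s,a)|\le CH_a(y)^{1/\nu}\qquad\text{if }H_a(y)\le1. \tag{8.4}$$

Each function $\|(s,0)-c^i\|^2$ is a sum of squared moduli of differences of coordinates of $E_2(s,\vartheta)$. So there is a quartic form $\mathcal R\ge0$ on $V_2$ with

$$\mathcal R(E_2(s,\vartheta))=\|(s,0)-c^1\|^2\,\|(s,0)-c^2\|^2 .$$

Fix an even integer $M\ge\nu(L_W+6)$. For $z\in R^n$ with $V_2$-component $\zeta$, put

$$S(z)=\zeta_0^{M-4}\mathcal R(\zeta)+|z|^{4M}.$$

Finally, set

$$h_1(y)=H(y)+\sum_j(|\iota_jy|^2+1)-P(y),\qquad h_2(z)=S(z)+P(z).$$

Since $P$ has degree four, $h^p\in\mathfrak A$ for every $p$. All the data of the theorem are now fixed.

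Given $a$, define $p=p(a)$ by $\langle p,y\rangle=-2\operatorname{Re}\sum_je^{-\mathrm ia_j}\iota_jy$. Then $h^p(y,z)=H_a(y)-P(y)+S(z)+P(z)$. By (8.2), every pair satisfies

$$I^f(0,T,x,u)+h^p(x(0),x(T))=H_a(x(0))+I^g(0,T,x,u)+S(x(T)). \tag{8.5}$$

The three terms on the right are nonnegative.

**Step 3. A property which implies both assertions.** In Steps 3–5 we prove the following.

(P) Let $K'\subset\mathbb T^d$ be nonempty, compact and different from $\mathbb T^d$. Let $\eta$ be a gauge, and let $\gamma^1,\gamma^2:[0,\infty)\to R^{d+1}$ be Lipschitz curves with speed at most $\eta$. Assume that for each $T$ at least one of the points $\gamma^1(T),\gamma^2(T)$ has the form $(s^*(T),0)$, where $\operatorname{dist}(s^*(T),K')\to0$. Then there is $a$ such that, for $p=p(a)$,

$$\mathcal S(h^p)=\{(\mathbf y(s,a),0):\ s\in K'\}, \tag{8.6}$$

and for all large $T$ and each solution of $(P_{h^p,T})$ there is $s_T\in\mathbb T^d$ with

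$$|x_T(0)-\mathbf y(s_T,a)|\le C\eta(T),\qquad\min_{i=1,2}\|(s_T,0)-\gamma^i(T)\|\le C\eta(T). \tag{8.7}$$

The constants may depend on the data in (P), but not on $T$ or on the solution.

Let $K_t$ be the closure of $K'\cup\{s^*(T):T\ge t\}$. These sets decrease, and their intersection is $K'$. Let $a^1$ be given by Lemma 6.3 for this family. Let $a^2$ be the initial point of the trajectory which Lemma 6.2 assigns to $(\gamma^1,\gamma^2)$, so that

$$\|c^i(T)-\gamma^i(T)\|\le C\eta(T),\qquad i=1,2. \tag{8.8}$$

Denote by $\hat x_s$ the solution of $x'=W(x)$, $x(0)=\mathbf y(s,a)$. By Lemma 7.1(iii), it is a trajectory of (8.1), with $u^0=0$, along which $g=0$. Its two radial factors are $r_1(t)$, determined by Lemma 6.3, and $r_2(t)=e^{-t}$. If $s\in K_T$, both are at most $e^{-t/2}$ on $[0,T]$. The estimate of $w$ in Lemma 7.1(iii) and the bound $|e^{tA_0}|\le Ce^{-3t/4}$ now give

$$|\hat x_s(T)|\le Ce^{-T/2}\qquad\text{for }s\in K_T. \tag{8.9}$$

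If $s\notin K'$, then $r_1$ is positive and eventually nondecreasing. Consequently,

$$\hat x_s(t)\to0\ \text{ if and only if }\ s\in K'. \tag{8.10}$$

**Step 4. Proof of (8.6).** Minimizers in (4.1) tend to zero by (A3). Integrating (8.2) along a minimizer, we get

$$\pi^f(y)=P(y)+I^g(0,\infty,x,u)\ge P(y).$$

Let $y=\mathbf y(s,a)$. If equality holds, then the minimizer is $\hat x_s$ by (8.3), and so $\hat x_s\to0$. Conversely, if $\hat x_s\to0$, its cost on $[0,\infty)$ is $P(y)$, and equality holds. By (8.10), $\pi^f(y)=P(y)$ if and only if $s\in K'$.

Along trajectories of the reversed system we have $f=g+\frac d{dt}P(x)$. Hence $\pi^f_-(z)\ge-P(z)$, with equality at $z=0$. Therefore

$$\phi_{h^p}(y,z)=[\pi^f(y)-P(y)]+H_a(y)+[\pi^f_-(z)+P(z)]+S(z)$$

is a sum of four nonnegative terms. All of them vanish exactly when $z=0$ and $y=\mathbf y(s,a)$ with $s\in K'$. This proves (8.6).

**Step 5. Proof of (8.7).** Fix a large $T$, and put

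$$d_i(s)=\|(s,0)-c^i(T)\|,\qquad\mathcal R_T(s)=d_1(s)^2d_2(s)^2,\qquad s^*=s^*(T).$$

Since $s^*\in K_T$, relations (8.5) and (8.9) show that the cost of $\hat x_{s^*}$ is at most $e^{-MT}\mathcal R_T(s^*)+Ce^{-2MT}$. Thus every solution satisfies

$$H_a(x_T(0))+I^g(0,T,x_T,u_T)+S(x_T(T))\le e^{-MT}\mathcal R_T(s^*)+Ce^{-2MT}. \tag{8.11}$$

The right side is at most $Ce^{-MT}$. By (8.4), there is $s_T$ with

$$|x_T(0)-\mathbf y(s_T,a)|\le Ce^{-MT/\nu}.$$

As $\eta(T)\ge\eta(0)e^{-T}$, this gives the first inequality in (8.7).

By (8.3), (8.11) and Hölder's inequality,

$$\int_0^T|x_T'-W(x_T)|\,dt\le CT^{3/4}e^{-MT/4}.$$

Gronwall's inequality and the choice of $M$ yield

$$|x_T(T)-\hat x_{s_T}(T)|\le C(1+T)e^{(L_W-M/\nu)T}\le Ce^{-5T}.$$

Let $\zeta$ be the $V_2$-component of $x_T(T)$. Then $e^T\zeta$ is within $Ce^{-4T}$ of $E_2(s_T,\vartheta(T))$. The first summand of $S$ is a form of degree $M$ in $\zeta$, so

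$$e^{MT}S(x_T(T))\ge\mathcal R_T(s_T)-Ce^{-4T}.$$

Combined with (8.11), this gives $\mathcal R_T(s_T)\le\mathcal R_T(s^*)+C\eta(T)^4$.

Let $\underline d\le\overline d$ be the two numbers $d_1(s_T),d_2(s_T)$. Then $\|c^1(T)-c^2(T)\|\le2\overline d$. By (8.8), one of the numbers $d_i(s^*)$ is at most $C\eta(T)$, and hence the other is at most $C\eta(T)+2\overline d$. Taking square roots, we obtain

$$\underline d\;\overline d\le C\eta(T)\big(\eta(T)+\overline d\,\big).$$

If $\overline d\le\eta(T)$, then $\underline d\le\eta(T)$. Otherwise, division by $\overline d$ gives $\underline d\le2C\eta(T)$. In view of (8.8), the second inequality in (8.7) follows. Property (P) is proved.

**Step 6. Conclusion.** Let $\Theta:[0,1]^d\to[0,\pi/6]^d$ apply the function $t\mapsto\arcsin(t/2)$ to each coordinate. This map is a $1$-Lipschitz homeomorphism, and $\Pi\mathbf y(\Theta(k),a)=k$. Put $K'=\Theta(K)$. Then (8.6) implies that $p$ realizes $K$.

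For Assertion 1, apply (P) with $\gamma^1=\gamma^2=(\Theta\circ\gamma,0)$. The required estimate follows from (8.7).

For Assertion 2, take $\eta(t)=(1+t)^{-1}$ and a sequence $l_j\in\Theta(L)$ whose set of limit points is $\Theta(L)$. Both curves start at $(l_1,0)$. At stage $j$, first $\gamma^1$ runs with speed $\eta$ along the polygonal line

$$(l_j,0),\quad(l_j,1),\quad(l_{j+1},1),\quad(l_{j+1},0),$$

while $\gamma^2$ rests. Then $\gamma^2$ runs along the same line while $\gamma^1$ rests. Since $\eta$ is not integrable, stage $j$ ends at a finite time $T_j$. Since $\eta\le1$, we have $T_j\to\infty$. At every moment one of the curves is in $\Theta(L)\times\{0\}$, so (P) applies.

Every point of either curve with last coordinate less than $1$ lies over $\Theta(L)$. By (8.7), it follows that $\operatorname{dist}(s_T,\Theta(L))\to0$. At time $T_j$ both curves are at $(l_{j+1},0)$, and hence $\|s_{T_j}-l_{j+1}\|\to0$. Thus the set of limit points of $s_T$ is $\Theta(L)$, and that of $\Pi x_T(0)$ is $L$. Theorem 3.1 is proved.

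## 9. Proof of Theorem 3.2

Put $\eta(t)=(1+t)^{-1}$, let $|\Pi|$ be the operator norm of $\Pi$, and define

$$\tilde\Omega(t)=\min\{1,\ |\Pi|\,\Omega(t)+(1+t)^{-1/2}\},\qquad\gamma(t)=\sup_{\tau\ge0}\Big\{\tilde\Omega(\tau)-\Big|\log\frac{1+t}{1+\tau}\Big|\Big\}.$$

Then $\tilde\Omega\le\gamma\le1$ and $|\gamma'|\le\eta$ a.e. Only the values of $\tau$ with $1+\tau\ge(1+t)/e$ contribute to the supremum, so $\gamma(t)\to0$. Apply Assertion 1 of Theorem 3.1 with $K=\{0\}$. The set $\mathcal S(h^p)$ is a single point $(y_*,z_*)$ with $\Pi y_*=0$, and for large $T$,

$$|\Pi(x_T(0)-y_*)|\ge\gamma(T)-\frac C{1+T}\ge|\Pi|\,\Omega(T).$$

This proves Assertion 1.

For Assertion 2, put

$$T_\epsilon=\Lambda(\epsilon)+1/\epsilon,\qquad\Omega(T)=2\sup\{\epsilon\in(0,1):\ T_\epsilon\ge T\}.$$

The function $\Omega$ is positive, tends to zero and satisfies $\Omega(T_\epsilon)\ge2\epsilon$. Let $p$ be given by Assertion 1, and let $(y,z)$ be the endpoints of a solution of $(P_{h^p,T_\epsilon})$. For small $\epsilon$ we have $|y-y_*|\ge2\epsilon$. No trajectory starting at $y$ can then satisfy the conclusion of Theorem 2.1 at $t=0$. Hence $L_1>T_\epsilon\ge\Lambda(\epsilon)$.

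By (4.4),

$$\phi_{h^p}(y,z)\le\inf(\phi_{h^p})+C_{h^p}e^{-cT_\epsilon}.$$

Consider pairs attaining $\sigma(f,y,z,T)$. By Lemma 4.4, as $T\to\infty$ their costs in $(P_{h^p,T})$ tend to $\phi_{h^p}(y,z)$, while the optimal values tend to $\inf(\phi_{h^p})$. If $\delta>C_{h^p}e^{-cT_\epsilon}$, these pairs are $\delta$-solutions for all large $T$. Since they start at $y$, this is impossible. Therefore, for small $\epsilon$,

$$\delta\le C_{h^p}e^{-cT_\epsilon}\le1/T_\epsilon\le1/\Lambda(\epsilon).$$

Theorem 3.2 is proved.
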